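# Effective Dimension of Laplace Kernel Interpolation: Benign Overfitting and Consistency Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-norm interpolation with the Laplace kernel is inconsistent in fixed dimension, and existing consistency results let the dimension grow polynomially with the sample size $n$. This paper shows that what must grow is an effective dimension, and that it may grow arbitrarily slowly. For a Gaussian design $N(0,\Sigma)$ on a Hilbert space, we bound the variance of the interpolant in terms of the number $p_n$ of directions that $n$ samples resolve. We deduce that, for a fixed design, the interpolant is consistent for every response with a finite third moment if and only if $\Sigma$ has infinite rank. Exponential and polynomial eigenvalue decay give $p_n\asymp\sqrt{\log n}$ and $p_n\asymp\log n$, respectively. In both cases the variance is at most $1/p_n$ up to powers of $\log p_n$, and this rate cannot be improved. For isotropic designs, the variance vanishes whenever $d\to\infty$ and $d=n^{o(1)}$. No assumption is made on the eigenfunctions of the kernel.

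## 1 Introduction

Models that fit noisy training data exactly often predict well. A standard example is interpolation with the Laplace kernel, which performs well on image and speech benchmarks without regularization (Belkin et al., 2018).

Theory ties this behavior to dimension. Rakhlin and Zhai (2019) prove that the Laplace interpolant is inconsistent in fixed odd dimension $d$, whatever the bandwidth. Buchholz (2022), Haas et al. (2023) and Karhadkar et al. (2026) extend this conclusion to other dimensions and norms. In the other direction, kernel interpolation can be consistent when $d$ is a power of $n$ (Liang and Rakhlin, 2020; Liang et al., 2020; Ghorbani et al., 2021; Barzilai and Shamir, 2024).

The range between these regimes is understood mainly through non-rigorous formulas that replace kernel features by Gaussian ones. With these formulas, Mallinar et al. (2022) predict an excess risk of order $1/d$ for the Laplace kernel. Medvedev et al. (2024) use them to exhibit one sub-polynomial scaling at which the Gaussian kernel overfits benignly. To our knowledge, the converse to the theorem of Rakhlin and Zhai has remained open:

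> Is the Laplace interpolant consistent when the dimension diverges slowly? Can it be consistent for a single distribution that does not change with $n$?

We answer both questions affirmatively for Gaussian designs. Our starting point is an idea of Zhang et al. (2023), developed for regression with deep networks. They discard a region of small probability and measure the rest at the resolution that the sample size permits. A fixed anisotropic Gaussian then has a dimension that increases with $n$. For their estimator this growth slows convergence. We show that for an interpolant the same growth averages out the label noise.

Specifically, we define an effective dimension $p_n$ for every covariance $\Sigma$, and bound the variance by a negative power of $p_n$. This identifies exactly the Gaussian designs on which the Laplace kernel overfits benignly: those of infinite rank, such as Brownian motion in $L^2[0,1]$. The same bound covers isotropic designs of sub-polynomial dimension.

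One ingredient is a pair of risk bounds, valid for general kernels and designs, in terms of the distance from a new feature vector to the span of the observed ones. Another is a dimension-free inequality for the kernel eigenvalues, obtained by translating and dilating the design.

Section 2 sets up the problem. Section 3 gives the general bounds, and Section 4 applies them to Gaussian designs. Section 5 outlines the proofs, and Section 6 discusses related work. The appendices contain complete proofs.

**Notations.** We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Constants in $O(\cdot)$ and $\asymp$ may depend on a fixed $\Sigma$. For a random variable $W$ and an event $E$, we write $\|W\|_q=(\mathbb E|W|^q)^{1/q}$ and $\mathbb E[W;E]=\mathbb E[W1_E]$. The norm of the input space is $|\cdot|$.

## 2 Background

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., with $X\sim\mu$ and $f^*(x)=\mathbb E[Y\mid X=x]$. Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. Its integral operator $L$ on $L^2(\mu)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

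**Assumption 1.** We have $k(x,x)=1$, and every Gram matrix $\mathbf K=(k(X_i,X_j))_{i,j\le n}$ is almost surely invertible.

The interpolant of minimum norm is linear in the labels. We write
$$
\hat f_n(x)=\sum_{j=1}^n w_j(x)Y_j,\qquad V_n=\mathbb E\sum_{j=1}^n w_j(X)^2 .
$$
If $f^*\in\mathcal H$ and $\operatorname{Var}(Y\mid X)\le\sigma^2$, then Appendix A.1 shows that
$$
\mathbb E\|\hat f_n-f^*\|_{L^2(\mu)}^2\le\sigma^2V_n+\|f^*\|_{\mathcal H}^2/\sqrt n. \tag{1}
$$
When the conditional variance equals $\sigma^2$, the left side is at least $\sigma^2V_n$. Benign overfitting thus amounts to $V_n\to0$.

**Definition 1 (Power function).** Let $R_m$ be the projection onto the orthogonal complement of $\phi(X_1),\dots,\phi(X_m)$. Put $\psi_m(x)=R_m\phi(x)$. The squared power function is $\varepsilon_m(x)=\|\psi_m(x)\|^2$, and we abbreviate $\varepsilon_m=\varepsilon_m(X)$.

The function $\varepsilon_m(x)$ decreases with $m$. It is the minimum of $\iint k\,d\xi\,d\xi$ over measures $\xi=\delta_x-\sum_{j\le m}c_j\delta_{X_j}$, so it is superadditive in the kernel.

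## 3 Variance and Stability Theory

This section requires only Assumption 1. We first bound the variance from both sides.

**Theorem 1 (Variance of kernel interpolation).** Let $n\ge6$, $m\le n/2$ and $q\ge2$ be integers. For $M,\delta>0$, put $\kappa=9qM/n$. Then
$$
\begin{aligned}
V_n\le{}&\frac{2}{\delta^2}\Big(n\sum_j\min(\lambda_j,\kappa)^2+27q3^{-q}M^2+3\,\mathbb E[\varepsilon_m^2;\varepsilon_m>M]\Big)\\
&+6\big(\mathbb E\varepsilon_m^3\cdot\mathbb E[\varepsilon_{n-1}^{-3};\varepsilon_{n-1}<\delta]\big)^{1/2}.
\end{aligned}\tag{2}
$$
Moreover, for all $n_1<n_2$ and $M>0$,
$$
\sum_{n=n_1+1}^{n_2}\frac{V_n}{n}\ge\frac1M\,\mathbb E\big[\min(\varepsilon_{n_1},M)-\min(\varepsilon_{n_2},M)\big]. \tag{3}
$$

Two features of (2) matter for our application.

**Exceptional regions are allowed.** The power function needs to lie in $[\delta,M]$ only on a set of large probability. The rest of the space enters through moments. This is needed for Gaussian designs, whose tails are sparsely sampled.

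**The smallest Gram eigenvalue does not appear.** A single close pair of inputs makes $\mathbf K$ ill-conditioned. The bound (2) charges such a pair only according to its probability.

We next treat arbitrary responses.

**Theorem 2 (Stability of kernel interpolation).** For $n\ge2$, $m\le n/2$ and every joint law of $(X,Y)$,
$$
\mathbb E|Y-\hat f_n(X)|\le3\big(\mathbb E\varepsilon_m\cdot\mathbb E[Y^2/\varepsilon_{n-1}(X)]\big)^{1/2}.
$$

When the power function has a single typical size, the two factors cancel. Small labels then produce small predictions, however rough the regression function is.

## 4 Application to Gaussian Designs

From now on, $k(x,x')=e^{-|x-x'|}$ and $\mu=N(0,\Sigma)$ on a separable Hilbert space, with $\Sigma\ne0$ of trace class. A bandwidth can be absorbed into $\Sigma$. Assumption 1 holds by Lemma 5.

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the positive eigenvalues of $\Sigma$. We write $x_i=\sqrt{\gamma_i}\,z_i$ in the eigenbasis, so that the coordinates $Z_i$ of $X$ are independent standard normals. Set
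$$
\Delta(s)=\prod_i(1+s\gamma_i)^{1/2},\qquad p(s)=\sum_i\min(1,s\gamma_i),\qquad\omega(a)=\log(1+1/a).
$$

**Definition 2 (Effective dimension).** For $n\ge2$, let $t=t_n$ and $\Lambda=\Lambda_n$ be the unique positive numbers such that, with $a_i=t\gamma_i$ and $\omega_i=\omega(a_i)$,
$$
\Delta(t)e^{10\Lambda}=n,\qquad\sum_i a_i\min(\omega_i/\Lambda,1)=1. \tag{4}
$$
The effective dimension is $p=p_n=p(t)$. We also put $v=v_n=\sum_i a_i\min(\omega_i/\Lambda,1)^2\le1$.

Lemma 6 shows that (4) has a unique solution. Informally, $t^{-1/2}$ is the resolution of the sample, and $p$ counts the directions wider than this resolution, with fractional weight for the others. The number $\Lambda$ is a budget for polynomial approximation, in which one degree in direction $i$ costs $\omega_i$. The quantity $v$ is small when the budget is spread over many degrees.

**Assumption 2.** The rank of $\Sigma$ is at least $20$, $t\ge1$, and $p\ge C_0\log(2\chi)$. Here $\chi=\gamma_1/\gamma_{20}$, and $C_0$ is a sufficiently large absolute constant.

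Every fixed $\Sigma$ of infinite rank satisfies Assumption 2 for large $n$. Under this assumption, put
$$
J=\lceil100\log(\chi p)\rceil,\qquad m=\lceil ne^{-3\Lambda}\rceil,\qquad\eta=(\chi p)^{-49}.
$$
Lemma 6 gives $p\le1.5\Lambda$. Hence, for $C_0$ large, $J\le\Lambda$ and $2m\le n/2$. The next two lemmas supply the quantities in Theorems 1 and 2.

**Lemma 1 (Size of the power function).** Under Assumption 2:

1. $\|\varepsilon_m\|_4\lesssim\chi\sqrt{p/t}$.
2. $\mathbb E\varepsilon_{2m}\lesssim t^{-1/2}$ and $\mathbb P(\varepsilon_{2m}>18\sqrt{J/t})\lesssim\eta$.
3. For an absolute $c_1>0$ and all $y\ge1$, $\ \mathbb P(\varepsilon_n<c_1(yt)^{-1/2})\lesssim e^{-\min(y,\Lambda)/4}y^{-2}$.

**Lemma 2 (Spectrum).** Under Assumption 2, for every $\kappa>0$,
$$
\sum_j\min(\lambda_j,\kappa)^2\lesssim m\kappa^2+\frac{\kappa}{\sqrt t}\cdot\frac{(1+vp)^{3/4}}{p}.
$$

Together they give our main estimate.

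**Theorem 3 (Variance and effective dimension).** Under Assumption 2,
$$
V_n\lesssim\log^{5/2}(\chi p_n)\,\frac{(1+v_np_n)^{3/4}}{p_n}\lesssim\frac{\log^{5/2}(\chi p_n)}{p_n^{1/4}}.
$$

No decay rate is required of the eigenvalues. We can therefore classify all fixed Gaussian designs.

**Theorem 4 (Characterization of benign overfitting).** For fixed $\Sigma$, the following are equivalent.

1. $\Sigma$ has infinite rank.
2. $V_n\to0$.
3. $\mathbb E\|\hat f_n-f^*\|_{L^1(\mu)}\to0$ for every law of $(X,Y)$ with $X\sim N(0,\Sigma)$ and $\mathbb E|Y|^3<\infty$.

**Remark.** Statement 3 asks no smoothness of $f^*$. For labels $\pm1$, it implies that $\operatorname{sign}\hat f_n$ attains the Bayes error in the limit. For bounded labels, it implies that $\hat f_n$, clipped to the label range, is consistent in $L^2$.

**Theorem 5 (Explicit rates).**

1. If $\gamma_i\asymp e^{-\vartheta i}$ with $\vartheta>0$, then $p_n\asymp\sqrt{\log n}$. If $\gamma_i\asymp i^{-\varrho}$ with $\varrho>1$, then $p_n\asymp\log n$. In both cases,
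$$
V_n=O\Big(\frac{\log^{5/2}p_n}{p_n}\Big),\qquad\limsup_{n\to\infty}V_n\,p_n\log p_n>0.
$$
2. Let $\Sigma=I_d/d$ and $\bar p=\min\{d,\ \log n/(11\log(1+d))\}$. If $\bar p$ exceeds an absolute constant, then $V_n\lesssim(\log\bar p)^{5/2}/\bar p$. In particular, $V_n\to0$ whenever $d\to\infty$ and $d=n^{o(1)}$.
3. If $\Sigma$ is fixed with rank $d<\infty$, then $\limsup_nV_n\gtrsim1/(d\log(1+d))$.

Parts 2 and 3 agree, up to logarithms, with the $1/d$ prediction of Mallinar et al. (2022). Part 1 shows that the prediction persists in infinite dimension, with $p_n$ in place of $d$.

## 5 Proof Sketch

### 5.1 Proof Sketch of Theorems 1 and 2

Each new sample removes one direction from the covariance of the residual features. Hölder's inequality turns this into a recursion for traces of powers of that covariance. We apply the recursion with a high power where $\varepsilon_m\le M$, and with the second power elsewhere.

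For stability, we show that the off-diagonal entries of $\mathbf K^{-1}$ contribute a nonpositive amount to $\mathbb E\|\hat f_n\|_{\mathcal H}^2$. A Rademacher argument for the residual features converts this norm bound into a risk bound.

### 5.2 Proof Sketch of Theorem 3

We use the classical representation
$$
k=\int_0^\infty k_s\,\nu(ds),\qquad k_s(x,x')=e^{-s|x-x'|^2/2},\qquad\nu(ds)=\frac{e^{-1/(2s)}}{\sqrt{2\pi}\,s^{3/2}}\,ds. \tag{5}
$$
Here $\nu$ is the law of $Z_1^{-2}$. Thus $\nu[s,\infty)\le s^{-1/2}$ for all $s$, and $\nu[s,\infty)\ge s^{-1/2}/2$ for $s\ge1$.

**Step 1. Discarding a small region.** We remove a set of probability $e^{-\Lambda}$. On the rest, the Hermite polynomials within the budget $\Lambda$ have leverage much smaller than $m$. Sampling then reproduces the components $s\ll t$, and the remaining components have mass of order $t^{-1/2}$.

**Step 2. Unresolved scales.** For $s\gg t$, no $n$-dimensional space captures much of the trace of $k_s$. This bounds the power function from below.

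**Step 3. Translation and dilation.** Translating the design leaves the kernel eigenvalues unchanged. Dilating it by $a\ge1$ multiplies them by at most $a$. We differentiate these two facts and find that each resolved direction contributes to the dilation derivative. This yields the factor $1/p$ in Lemma 2.

## 6 Discussion and Conclusion

Bartlett et al. (2020) show that a fixed linear model with independent sub-Gaussian coordinates overfits benignly only for a narrow range of spectra, such as $1/(j\log^2j)$. Theorem 4 shows that no such tuning of $\Sigma$ is needed after the Laplace feature map. Haas et al. (2023) obtain consistency in fixed dimension by adding to the kernel a spike that depends on $n$. In Theorem 4, neither the kernel nor the design changes.

General risk bounds and formulas are given by Barzilai and Shamir (2024), Cheng and Montanari (2024), and Misiakiewicz and Saeed (2024). They assume boundedness or concentration of the features in the kernel eigenbasis. We know of no verification of these conditions for the present designs. Rizzi et al. (2026) study power-law anisotropy when $n$ is a power of $d$. Our restriction $d=n^{o(1)}$ is natural, since on the sphere the risk has peaks at $n\asymp d^j$ (Misiakiewicz, 2022).

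Several tools have earlier sources. The rank-one recursion resembles the analysis of randomly pivoted Cholesky (Chen et al., 2022). Liang and Recht (2023) also control interpolants through their norms. Lower bounds on power functions by eigenvalue tails go back to Micchelli and Wahba (1981), and Lemma 7 is Shannon's random coding argument.

Our results have three limitations. The designs are Gaussian. The upper and lower rates differ by powers of $\log p_n$. The lower rates in Theorem 5 hold along subsequences.

In summary, on Gaussian designs the Laplace interpolant averages out noise once the number of resolved directions diverges. A single distribution of infinite rank is enough for this to happen.

## A Proof of Theorems 1 and 2

### A.1 A recursion for the residual covariance

Let $D$ be a set determined by $X_1,\dots,X_m$. For $l\ge m$, put $A_l^D=\int_D\psi_l\otimes\psi_l\,d\mu$. We omit $D$ when it is the whole space.

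**Lemma 3.** For integers $q\ge2$ and $l>m$,
$$
\mathbb E\operatorname{tr}(A_l^D)^q\le\Big(\frac{q-1}{l-m}\Big)^{q-1}E,\qquad E=\mathbb E[\varepsilon_m^q;X\in D].
$$

*Proof.* Write $A=A_l^D$ and $y_l=\mathbb E\operatorname{tr}A^q$, and let $u$ be the unit vector along $\psi_l(X_{l+1})$. Then $A_{l+1}^D$ is the compression of $A$ to $u^\perp$. Jensen's inequality in an eigenbasis of this compression gives
$$
\operatorname{tr}(A_{l+1}^D)^q\le\operatorname{tr}A^q-\langle u,A^qu\rangle.
$$
By the inequalities of Hölder and Jensen, and because $\varepsilon_l\le\varepsilon_m$,
$$
y_l=\mathbb E\big[1_D(X_{l+1})\varepsilon_l(X_{l+1})\langle u,A^{q-1}u\rangle\big]\le E^{1/q}\big(\mathbb E\langle u,A^qu\rangle\big)^{1-1/q}.
$$
With $r=1/(q-1)$, this yields $y_l-y_{l+1}\ge E^{-r}y_l^{1+r}$. As long as $y_{l+1}>0$, convexity gives $y_{l+1}^{-r}-y_l^{-r}\ge rE^{-r}$. Summing over $l$ proves the lemma. ∎

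For $f^*\in\mathcal H$, the error of noiseless interpolation is $R_nf^*$. Its squared $L^2(\mu)$ norm is $\langle f^*,A_nf^*\rangle\le\|f^*\|_{\mathcal H}^2(\operatorname{tr}A_n^2)^{1/2}$. Lemma 3 with $m=0$ gives $\mathbb E\operatorname{tr}A_n^2\le1/n$, and (1) follows from the bias–variance decomposition.

### A.2 Proof of Theorem 1

Put $\psi=\psi_{n-1}(X_n)$, $\varepsilon=\|\psi\|^2$ and $A=A_{n-1}$. Then $w_n(x)=\langle\psi_{n-1}(x),\psi\rangle/\varepsilon$. By exchangeability,
$$
V_n=n\,\mathbb E[\langle\psi,A\psi\rangle/\varepsilon^2].
$$
Split according to whether $\varepsilon\ge\delta$. When $\varepsilon<\delta$, use $\langle\psi,A\psi\rangle\le\varepsilon^{1/2}\|A\psi\|$ and Cauchy–Schwarz. This gives
$$
V_n\le n\delta^{-2}\,\mathbb E\operatorname{tr}A^2+n\big(\mathbb E\operatorname{tr}A^3\cdot\mathbb E[\varepsilon^{-3};\varepsilon<\delta]\big)^{1/2}.
$$
Since $n-1-m\ge n/3$, Lemma 3 gives $\mathbb E\operatorname{tr}A^3\le36n^{-2}\mathbb E\varepsilon_m^3$.

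Take $D=\{x:\varepsilon_m(x)\le M\}$. The $j$th eigenvalue of $A^D$ is at most $\lambda_j$. Separating the eigenvalues above $\kappa$ and applying Lemma 3, we get
$$
\mathbb E\operatorname{tr}(A^D)^2\le\sum_j\min(\lambda_j,\kappa)^2+\kappa^{2-q}\,\mathbb E\operatorname{tr}(A^D)^q\le\sum_j\min(\lambda_j,\kappa)^2+3^{1-q}\kappa M.
$$
Lemma 3 also gives $\mathbb E\operatorname{tr}(A^{D^c})^2\le3n^{-1}\mathbb E[\varepsilon_m^2;\varepsilon_m>M]$. Now (2) follows from $\operatorname{tr}A^2\le2\operatorname{tr}(A^D)^2+2\operatorname{tr}(A^{D^c})^2$.

For (3), let $\rho$ be the cosine of the angle between $\psi_{n-1}(X)$ and $\psi_{n-1}(X_n)$. Then
$$
w_n(X)^2=\rho^2\,\frac{\varepsilon_{n-1}(X)}{\varepsilon_{n-1}(X_n)},\qquad\varepsilon_n=(1-\rho^2)\varepsilon_{n-1}.
$$
Exchanging $X$ and $X_n$ and using $x+1/x\ge2$ gives $V_n/n\ge\mathbb E\rho^2$. Also $\min(\varepsilon_{n-1},M)-\min(\varepsilon_n,M)\le M\rho^2$. Summing over $n$ proves (3). ∎

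### A.3 Proof of Theorem 2

We may assume that $B=\mathbb E[Y^2/\varepsilon_{n-1}(X)]$ is finite.

**The norm.** With $Q=\mathbf K^{-1}$, we have $\|\hat f_n\|_{\mathcal H}^2=\sum_{i,j}Y_iY_jQ_{ij}$. Each diagonal term has mean $B$, by the Schur complement formula. The other terms are integrable because $Q$ is positive definite.

Condition on $X_3,\dots,X_n$. For $i=1,2$, write the residual of $\phi(X_i)$ with respect to these points as $\sqrt{e_i}\,u_i$, where $\|u_i\|=1$. With $\rho=\langle u_1,u_2\rangle$, the same formula gives
$$
Q_{12}=-\frac{\rho}{\sqrt{e_1e_2}\,(1-\rho^2)}=-\sum_{j\ \mathrm{odd}}\frac{\rho^j}{\sqrt{e_1e_2}}.
$$
The summands share a sign, so Fubini's theorem applies. The conditional mean of $Y_1Y_2Q_{12}$ equals
$$
-\sum_{j\ \mathrm{odd}}\big\|\mathbb E[Y_1e_1^{-1/2}u_1^{\otimes j}\mid X_3,\dots,X_n]\big\|^2\le0.
$$
Hence $\mathbb E\|\hat f_n\|_{\mathcal H}^2\le nB$.

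**The risk.** Condition on the first $m$ labelled samples, and let $P'$ be the empirical law of the other $l=n-m$. For $T>0$ and $h$ in the range of $R_m$, put
$$
\ell_h(x,y)=\min(|y-\hat f_m(x)-h(x)|,T).
$$
We use the contraction inequality with an offset (Meir and Zhang, 2003). For independent signs $\sigma_j$, 1-Lipschitz maps $F_j$, and any function $c$,
$$
\mathbb E\sup_h\Big[\sum_j\sigma_jF_j(h(X_j))+c(h)\Big]\le\mathbb E\sup_h\Big[\sum_j\sigma_jh(X_j)+c(h)\Big].
$$
Let $P$ be the law of $(X,Y)$. Since $h(x)=\langle h,\psi_m(x)\rangle$, symmetrization and contraction give, for $a>0$,
$$
\mathbb E\sup_h\big[(P-P')\ell_h-a\|h\|^2\big]\le2\,\mathbb E\sup_h\Big[\Big\langle h,\frac1l\sum_{j>m}\sigma_j\psi_m(X_j)\Big\rangle-\frac a2\|h\|^2\Big]=\frac{\mathbb E\varepsilon_m}{al}.
$$
The function $h=\hat f_n-\hat f_m$ equals $R_m\hat f_n$ and satisfies $P'\ell_h=0$. Letting $T\to\infty$, we obtain
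$$
\mathbb E|Y-\hat f_n(X)|\le anB+\mathbb E\varepsilon_m/(al).
$$
Optimize over $a$ and use $l\ge n/2$. ∎

## B Proof of Lemma 1

### B.1 A preliminary moment bound

Let $d_m=\min_{j\le m}|X-X_j|$ and $r=\sqrt{p/t}$. Since $\|\phi(x)-\phi(x')\|^2\le2|x-x'|$, we have $\varepsilon_m\le2d_m$. We use that a centered Gaussian vector $W$ satisfies $\mathbb E|W|^{10}\lesssim(\mathbb E|W|^2)^5$.

Suppose $1\le u\le a_{20}$. Apply Lemma 7 with $b_i=a_i/u$, radius $ur$ and $M=m/\sqrt u$. Here
$$
\mathbb E|X-X'|^2\le2ur^2,\qquad\prod_i(1+b_i)^{1/2}\le(2/u)^{10}\Delta(t),\qquad m\ge\Delta(t)e^{p/3}.
$$
It follows that $\mathbb P(d_m>ur)\lesssim u^{-5}+u^{-19/4}+e^{-\sqrt u}$.

Suppose instead that $u\ge1$ and $u>a_{20}$. Then $\operatorname{tr}\Sigma\le\max(1,a_1)r^2\le\chi ur^2$, so $\mathbb P(|X-X_1|>\chi ur)\lesssim u^{-5}$.

Thus $\mathbb P(d_m>\chi ur)\lesssim u^{-19/4}$ for all $u\ge1$, which proves part 1. In particular,
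$$
e^{-J/2}\|\varepsilon_m\|_4\lesssim\eta t^{-1/2}. \tag{6}
$$

### B.2 Discarding a small region

Let $H_\alpha$ be the orthonormal Hermite polynomials in $z$, indexed by finitely supported multi-indices. Let $\Pi$ project onto those with $\omega\cdot\alpha=\sum_i\omega_i\alpha_i\le\Lambda$. There are finitely many of them. We will use
$$
\mathbb E\exp\Big(\tfrac12\sum_ic_iZ_i^2\Big)\le\exp\Big(\sum_ic_i\Big)\qquad\text{for }0\le c_i\le\tfrac12. \tag{7}
$$

Put $r_i=e^{-\omega_i}=a_i/(1+a_i)$ and $c_i=r_i/(1+r_i)$. Mehler's formula gives
$$
\ell(x):=\sum_{\omega\cdot\alpha\le\Lambda}H_\alpha(x)^2\le e^\Lambda\sum_\alpha e^{-\omega\cdot\alpha}H_\alpha(x)^2=e^\Lambda\prod_i\frac{e^{c_iz_i^2}}{\sqrt{1-r_i^2}}\le e^\Lambda\Delta(t)\,e^{\sum_ic_iz_i^2}.
$$
Define $S=\{x:\sum_ic_iz_i^2\le5\Lambda\}$. Since $\sum_ic_i\le p\le1.5\Lambda$, (7) and (4) give
$$
\mu(S^c)\le e^{-\Lambda},\qquad\ell\le me^{-\Lambda}\ \text{ on }S. \tag{8}
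$$

Let $L_s$ be the integral operator of $k_s$, and put $\tau(s)=\operatorname{tr}((I-\Pi)L_s)$. In one variable, $|\mathbb EH_j(Z)e^{\mathrm i\xi Z}|^2=e^{-\xi^2}\xi^{2j}/j!$. Hence $\langle H_\alpha,L_sH_\alpha\rangle=\mathbb P(N=\alpha)$. Here, given independent standard normals $G_i$, the $N_i$ are independent Poisson variables with means $s\gamma_iG_i^2$.

It follows that $\tau(s)\le\mathbb P(\bar N\ge1)$, where $\bar N=\sum_iN_i\min(\omega_i/\Lambda,1)$. By (4) and $a_i\omega_i\le1$,
$$
\mathbb E\bar N=s/t,\qquad\operatorname{Var}\bar N\le(s/t)v+2(s/t)^2/\Lambda.
$$
The inequalities of Markov and Chebyshev give
$$
\tau(s)\le\min(1,s/t),\qquad\tau(s)\lesssim(s/t)(v+1/p)\quad\text{for }s\le t/2. \tag{9}
$$

### B.3 The upper bound

For $\theta\ge0$, define $U$ by $UH_\alpha=e^{-\theta\omega\cdot\alpha}H_\alpha$. The operators $U$ and $\Pi$ act coordinatewise on $\mathcal H$-valued functions and commute with $R_m$. Let $\pi(x,x')$ be the kernel of $U\Pi$, so that $\int\pi(x,x')^2\mu(dx)\le\ell(x')$. Put $\psi=\psi_m$ and
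$$
g(x)=\frac1m\sum_{j=m+1}^{2m}\pi(x,X_j)1_S(X_j)\psi(X_j).
$$
Then $\varepsilon_{2m}(x)\le\|\psi(x)-g(x)\|^2$. Given the first $m$ samples, $g$ is an average of i.i.d. terms with mean $U\Pi(1_S\psi)$. By (8), Cauchy–Schwarz and (6),
$$
\mathbb E\|g-U\Pi\psi\|_{L^2}^2\le e^{-\Lambda}\mathbb E\varepsilon_m+\mathbb E[\varepsilon_m;X\notin S]\lesssim\eta t^{-1/2}. \tag{10}
$$

First take $\theta=0$. By (9),
$$
\|(I-\Pi)\psi\|_{L^2}^2\le\|(I-\Pi)\phi\|_{L^2}^2=\int\tau\,d\nu\lesssim t^{-1/2}.
$$
Together with (10), this proves $\mathbb E\varepsilon_{2m}\lesssim t^{-1/2}$.

Next take $\theta=J/\Lambda\le1$. Pointwise in $x$,
$$
\varepsilon_{2m}(x)\le3\|(\phi-U\phi)(x)\|^2+3\|U(I-\Pi)\psi(x)\|^2+3\|(U\Pi\psi-g)(x)\|^2.
$$
Since $\|U(I-\Pi)\|\le e^{-J}$, the last two terms have mean $\lesssim\eta t^{-1/2}$ at $x=X$. Their sum therefore exceeds $\sqrt{J/t}$ with probability $\lesssim\eta$.

For the first term, $U\phi(x)=\mathbb E\phi(X')$, where $X'$ has independent standardized coordinates $N(e^{-\theta\omega_i}z_i,1-e^{-2\theta\omega_i})$. Put $y_i=a_i\min(\theta\omega_i,1)$, so that $y_i\le1$ and $\sum_iy_i\le J$. Then
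$$
\|(\phi-U\phi)(x)\|^2\le2\,\mathbb E|x-X'|\le2\Big(t^{-1}\sum_iy_i(z_i^2+2)\Big)^{1/2}.
$$
By (7), $\sum_iy_iZ_i^2\le6J$ outside an event of probability $e^{-J}$. The first term is then at most $17\sqrt{J/t}$. This proves part 2.

### B.4 The lower bound

Let $F(s)$ be the sum of the $n$ largest eigenvalues of $L_s$, and let $\varepsilon_n^{(s)}$ be the squared power function of $k_s$ at $X$. Ky Fan's principle gives $\mathbb E[1-\varepsilon_n^{(s)}]\le F(s)$. Superadditivity gives $\varepsilon_n\ge\int_{s_1}^\infty\varepsilon_n^{(s)}\nu(ds)$. So, by Markov's inequality,
$$
\mathbb P\big(\varepsilon_n<s_1^{-1/2}/4\big)\le2\sup_{s\ge s_1}F(s)\qquad\text{for }s_1\ge1. \tag{11}
$$

In coordinate $i$, the eigenvalues of $k_s$ are $\beta^j/(1+\beta)^{j+1}$ for $j\ge0$, where $\beta>0$ solves $\beta(1+\beta)=b=s\gamma_i$ (Rasmussen and Williams, 2006, Section 4.3.1). The sum of their $(1+\theta)$th powers is $e^{-g_\theta(b)}$, where
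$$
g_\theta(b)=\theta\log(1+\beta)+\log\big(1+\beta(1-e^{-\theta\omega(\beta)})\big),\qquad g_1(b)=\tfrac12\log(1+4b).
$$
Hölder's inequality and $F\le1$ give
$$
F(s)^2\le n^\theta\exp\Big(-\sum_ig_\theta(s\gamma_i)\Big)\qquad\text{for }0<\theta\le1. \tag{12}
$$
In infinite rank, (12) follows by truncation (Lemma 5).

We claim that, for a large absolute constant $C_1$, all $a>0$, $1\le y\le\Lambda$ and $\theta=y/\Lambda$,
$$
g_\theta(C_1ya)\ge\theta\big[\tfrac12\log(1+a)+11a\min(\omega(a),\Lambda)\big]. \tag{13}
$$
Put $b=C_1ya$ and $B=2e^{22}$, and take $C_1\ge B$. The first term of $g_\theta(b)$ is at least $\frac\theta2\log(1+b)$.

If $b\ge B$, then $1+b\ge e^{22}(1+a)$. Since $a\omega(a)\le1$, (13) follows.

If $b<B$, then $\beta\le\sqrt B$ and $x:=\beta/a\gtrsim C_1y$. Because $\theta\beta\omega(\beta)\le1$, the second term of $g_\theta(b)$ is at least $0.4\min(\beta,\theta\beta\omega(\beta))$. Also $\omega(a)\le\omega(\beta)+\log x\lesssim\omega(\beta)(1+\log x)$. For large $C_1$, we therefore have $\beta\ge28\theta\Lambda a$ and $\beta\omega(\beta)\ge28a\omega(a)$. This proves (13).

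Summing (13) over $a=a_i$ and using (4) gives $\sum_ig_\theta(C_1ya_i)\ge\theta\log n+y$. Hence $F(C_1yt)^2\le e^{-y}$ for $1\le y\le\Lambda$.

For $y\ge\Lambda$, use $\theta=1$. The derivative of $\sum_ig_1(C_1ya_i)$ with respect to $\log y$ is at least $p/4\ge4$. Hence $F(C_1yt)^2\le e^{-\Lambda}(\Lambda/y)^4$.

In both ranges, $F(C_1yt)\lesssim e^{-\min(y,\Lambda)/4}y^{-2}$. Part 3 now follows from (11). ∎

## C Proof of Lemma 2

For $s_0>0$, split (5) into $k_-=\int_0^{s_0}k_s\,d\nu$ and $k_+=\int_{s_0}^\infty k_s\,d\nu$. Denote the feature maps by $\phi_\pm$ and the integral operators by $L_\pm$.

### C.1 High frequencies

**Lemma 4.** For every $\Sigma$ and all $s_0,\kappa>0$,
$$
\sum_j\Big(\frac{\lambda_j(L_+)}{\lambda_j(L_+)+\kappa}\Big)^2\le\frac{13\operatorname{tr}L_+}{\kappa\,p(s_0)}.
$$

*Proof.* By Lemma 5, we may work in $\mathbb R^d$ with $\Sigma$ of full rank. The operator $L_+$ is injective. Let $e_j$ be an orthonormal eigenbasis, with eigenvalues written $\lambda_j$ in this proof. Put $b_j=\lambda_j/(\lambda_j+\kappa)$ and $D=\sum_jb_j^2$. For a fixed coordinate $i$, put
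$$
c_{jl}=\langle e_j,z_ie_l\rangle^2,\qquad c_j=\sum_lc_{jl},\qquad T_i=\sum_{j,l}b_jb_lc_{jl},\qquad W_i=\sum_jb_j^2c_j.
$$
The identity $\sum_j\lambda_jc_j=\operatorname{tr}L_+$ justifies the convergence and termwise differentiation of the series below.

**Translation.** For a density $w$ with respect to $\mu$, let
$$
\Phi(w)=\log\det\big(I+\kappa^{-1}\mathbb E[w(X)\phi_+(X)\otimes\phi_+(X)]\big).
$$
Along a curve through $w=1$ that is smooth in $L^1(\mu)$, the operator is smooth in trace norm. At $w=1$,
$$
\Phi'=\sum_jb_j\langle e_j,w'e_j\rangle,\qquad\Phi''=\sum_jb_j\langle e_j,w''e_j\rangle-\sum_{j,l}b_jb_l\langle e_j,w'e_l\rangle^2.
$$
The densities $w=e^{hz_i-h^2/2}$ are translates of $\mu$. Since $k_+$ is translation invariant, $\Phi''=0$ along them. That is,
$$
\sum_jb_j(c_j-1)=T_i. \tag{14}
$$
Apply $-\kappa\partial_\kappa$, which maps $b_j$ to $b_j(1-b_j)$. This gives $\sum_jb_j(1-b_j)(c_j-1)\le2T_i$. Subtracting from (14), we get
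$$
W_i\ge D-T_i. \tag{15}
$$

**Dilation.** For $a\ge1$, the kernel $k_+(ax,ax')$ has mixing density $a(2\pi)^{-1/2}s^{-3/2}e^{-a^2/(2s)}$ on $s\ge a^2s_0$. So it is dominated by $ak_+$ in the positive semidefinite order. If $w$ is the density of $aX$, then $\Phi(w)\le\sum_j\log(1+a\lambda_j/\kappa)$, with equality at $a=1$. At that point $w'=\sum_i(z_i^2-1)$. Differentiating and using (14) gives
$$
\sum_iT_i\le\sum_jb_j\le\operatorname{tr}L_+/\kappa. \tag{16}
$$

**Comparing eigenvalues.** Let $\rho$ be the product of $\nu|_{[s_0,\infty)}$ and $N(0,I_d)$, in variables $(s,G)$. Its mass is $\operatorname{tr}L_+$. The functions
$$
f_j(s,G)=\lambda_j^{-1/2}\int e^{-\mathrm i\sqrt s\langle G,x\rangle}e_j(x)\,\mu(dx)
$$
are orthonormal in $L^2(\rho)$. Bessel's inequality gives $\sum_j\lambda_j|f_j|^2\le1$. So $\Psi=\sum_jb_j^2|f_j|^2$ satisfies $\Psi\le1/\kappa$ and $\int\Psi\,d\rho=D$.

Gaussian integration by parts shows that
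$$
(z_i-z_i')k_+(x,x')=\int\frac{G_i}{\mathrm i\sqrt{s\gamma_i}}\,e^{\mathrm i\sqrt s\langle G,x-x'\rangle}\,d\rho.
$$
Test this identity against $e_j(x)e_l(x')$, and apply Bessel's inequality in $l$:
$$
\sum_lc_{jl}\frac{(\lambda_j-\lambda_l)^2}{\lambda_j\lambda_l}\le\frac1{s_0\gamma_i}\int G_i^2|f_j|^2\,d\rho. \tag{17}
$$
Put $h_i=\min(1,s_0\gamma_i)$. We have
$$
1\le\frac2{h_i}\frac{b_l}{b_j}+\frac{h_i}8\frac{b_j}{b_l},\qquad\frac{b_j}{b_l}\le\max\Big(1,\frac{\lambda_j}{\lambda_l}\Big)\le2+\frac{(\lambda_j-\lambda_l)^2}{\lambda_j\lambda_l}.
$$
Multiply the first inequality by $b_j^2c_{jl}$, sum over $j$ and $l$, and use the second together with (17). This gives
$$
W_i\le\frac{2T_i}{h_i}+\frac{W_i}4+\frac18\int G_i^2\Psi\,d\rho.
$$
By (15), $\frac34h_iD\le3T_i+\frac{h_i}8\int G_i^2\Psi\,d\rho$. Let $p_0=p(s_0)$ and $Q=\sum_ih_iG_i^2$. Summing over $i$ and using (16),
$$
\tfrac34p_0D\le3\operatorname{tr}L_+/\kappa+\tfrac18\int Q\Psi\,d\rho.
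$$
Finally, $Q\le4p_0+(Q-p_0)^2/(12p_0)$, and $Q$ has mean $p_0$ and variance at most $2p_0$. Hence $\int Q\Psi\,d\rho\le4p_0D+\operatorname{tr}L_+/(6\kappa)$. Rearranging proves the lemma. ∎

### C.2 Low frequencies

Take $s_0=t/K$ with $K=2\sqrt{1+vp}$. Let $\psi_-$ be the residual of $\phi_-$ after $m$ samples. By superadditivity, $\|\psi_-(x)\|^2\le\varepsilon_m(x)$.

Regard a vector-valued function $f$ as the Hilbert–Schmidt operator $h\mapsto\langle h,f(\cdot)\rangle$ into $L^2(\mu)$. Then $L_-=\phi_-\phi_-^*$, and $\phi_--\psi_-$ has rank at most $m$.

By (8), the operator $1_S\Pi$ has squared Hilbert–Schmidt norm at most $me^{-\Lambda}$. It is therefore an operator of rank at most $m$ plus an operator $E$ with $\|E\|^2\le e^{-\Lambda}$. Consequently, up to an operator of rank at most $2m$, the map $\phi_-$ equals
$$
1_{S^c}\psi_-+E\psi_-+1_S(I-\Pi)\psi_-.
$$
Apply the Eckart–Young theorem and take expectations. By (6), (8) and (9),
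$$
\sum_{j>2m}\lambda_j(L_-)\lesssim\eta t^{-1/2}+\int_0^{s_0}\tau\,d\nu\lesssim t^{-1/2}\Big(\eta+\frac{1+vp}{p\sqrt K}\Big).
$$

### C.3 Combining the two parts

Weyl's inequality gives $\lambda_{2j}\le\lambda_{2j-1}\le\lambda_j(L_-)+\lambda_j(L_+)$. Also $\min(\lambda,\kappa)\le2\kappa\lambda/(\lambda+\kappa)$. By Lemma 4,
$$
\sum_j\min(\lambda_j,\kappa)^2\lesssim m\kappa^2+\kappa\sum_{j>2m}\lambda_j(L_-)+\frac{\kappa\operatorname{tr}L_+}{p(s_0)}.
$$
Now use $\operatorname{tr}L_+\le\sqrt{K/t}$, $p(s_0)\ge p/K$ and $\eta\le1/p$. Substituting the value of $K$ proves Lemma 2. ∎

## D Proof of Theorems 3, 4 and 5

### D.1 Proof of Theorem 3

For $y\in\{1,J\}$, put $\delta_y=c_1(yt)^{-1/2}$. Part 3 of Lemma 1 gives $\mathbb P(\varepsilon_n<u\delta_y)\lesssim e^{-y/4}u^4$ for $u\le1$. Integrating, and using $\varepsilon_{n-1}\ge\varepsilon_n$, we get
$$
\mathbb E[\varepsilon_{n-1}^{-3};\varepsilon_{n-1}<\delta_y]\lesssim e^{-y/4}\delta_y^{-3}. \tag{18}
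$$
Let $M=18\sqrt{J/t}$. For $j=2,3$, Hölder's inequality and parts 1 and 2 of Lemma 1 give
$$
\mathbb E[\varepsilon_{2m}^j;\varepsilon_{2m}>M]\lesssim(\chi\sqrt{p/t})^j\eta^{1/4}\le p^{-2}t^{-j/2}.
$$
Apply (2) with $2m$ in place of $m$, $q=J$ and $\delta=\delta_J$. Then $\kappa=162J^{3/2}/(n\sqrt t)$, and Lemma 2 yields
$$
V_n\lesssim J^{5/2}\frac{(1+vp)^{3/4}}p+J^4\frac mn+J^33^{-J}+\frac J{p^2}+J^{3/2}e^{-J/8}.
$$
Since $m/n\le2e^{-3J}$ and $1/p\ge e^{-J/100}$, the first term dominates. ∎

### D.2 Proof of Theorem 4

**Infinite rank.** By Lemma 6, $t_n$ and $p_n$ tend to infinity, so Theorem 3 gives $V_n\to0$.

For large $n$, Lemma 1 gives $\mathbb E\varepsilon_{2m}\lesssim t^{-1/2}$, and (18) with $y=1$ gives $\|1/\varepsilon_{n-1}\|_3\lesssim t^{1/2}$. By Theorem 2 and Hölder's inequality, the interpolant $\hat f_n'$ of any response $Y'$ satisfies
$$
\mathbb E|\hat f_n'(X)|\lesssim\|Y'\|_3. \tag{19}
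$$

Fix $\epsilon>0$. Choose a bounded truncation $\bar Y$ of $Y$ with $\|Y-\bar Y\|_3\le\epsilon$. By Lemma 5, choose $h\in\mathcal H$ with $\|h(X)-\mathbb E[\bar Y\mid X]\|_3\le\epsilon$. Then
$$
Y=h(X)+\xi+Y',\qquad\xi=\bar Y-\mathbb E[\bar Y\mid X],\qquad\|Y'\|_3\le2\epsilon.
$$
By (1), the interpolant of $h(X)+\xi$ converges to $h$ in $L^2$. Also $f^*(X)-h(X)=\mathbb E[Y'\mid X]$. Linearity and (19) give $\limsup_n\mathbb E\|\hat f_n-f^*\|_{L^1}\lesssim\epsilon$, which proves statement 3.

**Finite rank $d$.** By (20) below, $\varepsilon_n=O(n^{-1/d})$ with probability at least $3/4$. Take $s_0=cn^{2/d}$ with $c=c(\Sigma)$ small. For large $n$, we then have $\varepsilon_n\le\nu[s_0,\infty)/4$ on this event.

The function $h=k_+(X,\cdot)/\nu[s_0,\infty)$ satisfies $h(X)=1$ and $0\le h\le k_{s_0}(X,\cdot)$. Since $k-k_+$ is positive semidefinite, $\|h\|_{\mathcal H}^2\le1/\nu[s_0,\infty)$. On the same event,
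$$
\Big|1-\sum_jw_j(X)h(X_j)\Big|\le\|h\|_{\mathcal H}\sqrt{\varepsilon_n}\le\tfrac12.
$$
Moreover, $\mathbb E\sum_jh(X_j)^2\le n/\Delta(4s_0)=O(1)$. By Markov's inequality and Cauchy–Schwarz, $\sum_jw_j(X)^2$ exceeds a positive constant with probability at least $1/2$. So statement 2 fails. Statement 3 fails for $Y\sim N(0,1)$ independent of $X$. ∎

### D.3 Proof of Theorem 5

**Upper bounds.** For $p\ge2$, (4) and Lemma 6 give
$$
p/1.5\le\Lambda\le\sum_ia_i\omega_i,\qquad v\le\Lambda^{-2}\sum_ia_i\omega_i^2.
$$
Split each sum at the index where $a_i$ crosses $1$. Exponential decay gives $p(t)\asymp\log t$ and $\log\Delta(t)\asymp\log^2t$. Polynomial decay gives $p(t)\asymp\log\Delta(t)\asymp t^{1/\varrho}$. In both cases $\sum_ia_i(\omega_i+\omega_i^2)=O(p)$, so $\Lambda\asymp p$ and $vp=O(1)$. The orders of $p_n$ follow from (4), and Theorem 3 gives the upper bound in part 1.

For $\Sigma=I_d/d$, (4) gives $t\ge1$, $v=1/t$ and $\Lambda\le t\log(1+d)$. Also $p=\min(t,d)$ and $\chi=1$. Hence $vp\le1$ and $\log n\le t/2+10\Lambda\le11t\log(1+d)$. So $p\ge\bar p$, and Theorem 3 proves part 2.

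**Lower bounds.** Let $s$ be large, and choose $s'$ with $s'/p(s')\ge160^2s$. Put
$$
M=s^{-1/2}/4,\qquad n_1=\lfloor\Delta(s)/64\rfloor,\qquad n_2=\lceil432\Delta(s')e^{p(s')/3}\rceil.
$$
The bounds (11) and (12) do not use Assumption 2. With $\theta=1$, they give $\mathbb P(\varepsilon_{n_1}<M)\le1/4$. By (20), $\mathbb P(\varepsilon_{n_2}>M/4)\le1/4$. Thus (3) yields
$$
\sum_{n_1<n\le n_2}V_n/n\ge1/4.
$$
We let $s\to\infty$ in each of three cases.

- For rank $d$, take $s'=160^2ds$. Then $\log(n_2/n_1)\lesssim d\log(1+d)$, which proves part 3.
- For exponential decay, take $s'\asymp s\log s$. Then $\log(n_2/n_1)=O(\log s\log\log s)$, while $p_n\asymp\log s$ throughout the window.
- For polynomial decay, take $s'\asymp s^{\varrho/(\varrho-1)}$. Then $\log\log n_2=O(\log\log n_1)$, so $\sum_{n_1<n\le n_2}(n\log n\log\log n)^{-1}=O(1)$.

In the last two cases, $V_np_n\log p_n\to0$ would contradict the displayed bound. ∎

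## E Auxiliary Lemmas

**Lemma 5.** Let $k'$ be a mixture of the kernels $k_s$ under a finite nonzero measure on $(0,\infty)$.

1. If $\xi\neq0$ is a finite signed measure, then $\iint k'\,d\xi\,d\xi>0$. Consequently, Gram matrices at distinct points are invertible, the integral operator is injective, and the reproducing kernel Hilbert space is dense in $L^3(\mu)$.
2. Each eigenvalue of $k'$ under the projection of $\mu$ to its first $d$ coordinates converges, as $d\to\infty$, to the corresponding eigenvalue under $\mu$.

*Proof.* Put $d\xi'=e^{-s|x|^2/2}d\xi$. Then
$$
\iint k_s\,d\xi\,d\xi=\sum_j\frac{s^j}{j!}\Big\|\int x^{\otimes j}\,d\xi'\Big\|^2.
$$
If this vanishes, all moments of $\xi'$ vanish. As $\xi'$ has exponential moments, its Fourier transform vanishes, and so $\xi=0$. Density follows by taking $\xi=g\mu$, where $g\in L^{3/2}(\mu)$ annihilates the space.

For part 2, the feature map is bounded and continuous. So the features of the projections converge in $L^2$, and their second-moment operators converge in trace norm. ∎

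**Lemma 6.** The system (4) has a unique solution. If $p\ge2$, then $\Lambda\ge1$ and $p\le1.5\Lambda$. For fixed $\Sigma$, we have $t_n\to\infty$ and $p_n\to\operatorname{rank}\Sigma$.

*Proof.* The first equation defines a decreasing function $\Lambda(t)$, which reaches $0$ at some $\bar t$. The sum in the second equation is then continuous and strictly increasing on $(0,\bar t)$, because $a\omega(a)$ is increasing. Its limits are $0$ and $\bar t\operatorname{tr}\Sigma\ge2\log n>1$. This gives existence and uniqueness.

Since $a\min(\omega(a),1)\ge\min(1,a)\log2$, the second equation gives $p\log2\le\max(1,\Lambda)$. This proves the second claim.

If $t_n$ were bounded along a subsequence, then $\Lambda_n\to\infty$ along it. By dominated convergence, the sum in (4) would tend to $0$, a contradiction. ∎

**Lemma 7.** Let $b_i\ge0$ be summable, and let $d_m=\min_{j\le m}|X-X_j|$. There is a vector $X'$ such that $X-X'$ is centered Gaussian, $\mathbb E|X-X'|^2\le2\sum_i\gamma_i/(1+b_i)$, and for all $m\ge1$ and $r,M>0$,
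$$
\mathbb P(d_m>r)\le\mathbb P(|X-X'|>r)+M^{-1/2}\prod_i(1+b_i)^{1/4}e^{\min(1,b_i)/6}+e^{-m/M}.
$$
In particular, for the Laplace kernel and every $s>0$,
$$
n\ge432\Delta(s)e^{p(s)/3}\quad\Longrightarrow\quad\mathbb P\big(\varepsilon_n>10\sqrt{p(s)/s}\big)\le1/4. \tag{20}
$$

*Proof.* Put $r_i^2=b_i/(1+b_i)$ and $Z_i'=r_iZ_i+(1-r_i^2)^{1/2}G_i$, with independent standard normals $G_i$. Let $X'$ have standardized coordinates $Z'$. Then $\mathbb E|X-X'|^2=2\sum_i\gamma_i(1-r_i)$, which gives the second-moment bound.

By Kakutani's theorem, the law of $X'$ given $X$ has a density $h(X,\cdot)$ with respect to $\mu$, and
$$
h(X,X')=\prod_i(1+b_i)^{1/2}e^{(Z_i'^2-G_i^2)/2}.
$$
We have $\mathbb Ee^{(Z_i'^2-G_i^2)/4}=(1-r_i^2/4)^{-1/2}\le e^{r_i^2/6}$. By Fatou's lemma and Markov's inequality, the middle term of the claimed bound dominates $\mathbb P(h(X,X')>M)$.

Let $g(X)=\mathbb P(|X-X'|\le r,\ h(X,X')\le M\mid X)$. The ball of radius $r$ around $X$ has $\mu$-mass at least $g(X)/M$. By convexity,
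$$
\mathbb P(d_m>r\mid X)\le e^{-mg(X)/M}\le1-g(X)+e^{-m/M}.
$$
Taking expectations proves the first claim.

For (20), take $b_i=s\gamma_i$, $r^2=24p(s)/s$ and $M=144\Delta(s)e^{p(s)/3}$. Each of the three terms is then at most $1/12$, and $\varepsilon_n\le2d_n$. ∎
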